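# THE WEIGHT MATRICES THAT FORCE CONVERGENCE IN NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

The weight matrices that make a neural net convergent, whatever its units may be, are determined. For dissipative nets with nondegenerate equilibria, convergence is forced exactly for cascades of symmetrizable nets, and convergence almost everywhere exactly for cascades of nets each of which is symmetrizable or has no negative loop. Every other weight matrix carries a stable oscillation.

## Weights and units

The classical convergence theorems for neural nets restrict the weights and ask little of the units. Cohen and Grossberg [1] require symmetric weights. Hirsch [2], [3] requires positive feedback loops, and in [4] he studies convergent nets joined in a cascade. We show that these three ideas account for every theorem of this kind.

Let $W=[w_{ij}]$ be a real $n\times n$ matrix, where $w_{ij}$ is the weight from unit $j$ to unit $i$. A *net with weights* $W$ is a system on $\mathbf R^n$ of the form used in [4]:

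$$\dot x_i=a_i(x_i)\Big[b_i(x_i)+\sum_j w_{ij}d_j(x_j)\Big],\tag{1}$$

where the functions are $C^1$, $a_i>0$ and $d_i'>0$. Self-weights can be absorbed in the $b_i$, so we take the diagonal of $W$ to be zero. A special case is the *additive net*

$$\dot x_i=-k_ix_i+w\,\sigma(x_i)+\sum_j w_{ij}\sigma(x_j)+I_i,\tag{2}$$

with $k_i>0$, constant inputs $I_i$, a common self-weight $w$, and one bounded smooth function $\sigma$ with $\sigma'>0$.

A net is *regular* if all trajectories approach a fixed bounded set and the Jacobian is invertible at every equilibrium. By Sard's theorem, (2) is regular for almost all inputs. A *cycle* is a nonconstant periodic orbit. It is *attracting* if all nearby trajectories approach it, and *hyperbolic* if none of its $n-1$ nontrivial multipliers has modulus 1.

A *loop* is a closed path $i_1\to\dots\to i_k\to i_1$ through $k\ge2$ distinct units. Its *weight*, possibly zero, is the product of the weights along it. $W$ is *irreducible* if any unit can be reached from any other along nonzero weights. Every net is a *cascade* of its maximal irreducible subnets, the *basic subnets*: these can be ordered so that each is fed only by earlier ones [4]. We call their weight matrices the *basic blocks* of $W$.

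A matrix is *symmetrizable* if $\delta_iw_{ij}=\delta_jw_{ji}$ for some positive numbers $\delta_i$. It is *even-loop* if no loop has negative weight. A *sign change* negates row $i$ and column $i$; it corresponds to replacing $x_i$ by $-x_i$. We use two standard facts about an irreducible matrix:

- It is even-loop if and only if sign changes make it nonnegative.
- If all $w_{ij}w_{ji}\ge0$, it is symmetrizable if and only if every loop has the same weight as its reverse (Kolmogorov's criterion).

**Theorem 1** *The following are equivalent:*

(a) *every basic block of $W$ is symmetrizable;*

(b) *in every regular net with weights $W$, every trajectory converges;*

(c) *no net with weights $W$ has a cycle.*

*If they fail, some regular additive net with weights $W$ has a hyperbolic cycle.*

**Theorem 2** *The following are equivalent:*

(a) *each basic block of $W$ is symmetrizable or even-loop;*

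(b) *in every regular net with weights $W$, almost every trajectory converges;*

(c) *no net with weights $W$ has an attracting cycle.*

*If they fail, some regular additive net with weights $W$ has a hyperbolic attracting cycle.*

After rescaling the $a_i$ and $b_i$, condition (a) of Theorem 1 is the hypothesis of Theorem 4 in [4]: a block triangular matrix with symmetric diagonal blocks. Its sufficiency is due to [1] and [4]. It covers the sign-symmetric trees of Fiedler and Gedeon [5]. Sufficiency in Theorem 2 combines this with ideas from [2], [6] and [7].

The new part is necessity. Earlier results in that direction concern special families, such as the nearly symmetric nets of Di Marco, Forti and Tesi [8] and the threshold-linear nets of Nozari, Planas and Cortés [9]. Here the numerical matrix $W$ is arbitrary and may not be perturbed.

Theorem 2 shows that symmetry and positive feedback can be combined only by cascading. Take an irreducible symmetric matrix with a negative loop, and an irreducible nonnegative matrix that is not symmetrizable. Connections in one direction between the two never permit a stable oscillation. Connections in both directions, however weak and of whatever signs, always do.

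Theorem 2 cannot be obtained from Hopf bifurcation of sinks. Consider

$$W=\begin{bmatrix}0&-1&0&1\\-1&0&0&1\\1&1&0&0\\0&0&1&0\end{bmatrix}.$$

At an equilibrium of (1) the Jacobian is similar to $E+DWD$, with $E,D$ diagonal and $D$ positive. An orthogonal change of the first two coordinates diagonalizes the upper left block and makes the vector $(D_{11},D_{22})$ nonnegative. All off-diagonal entries are then nonnegative, so every eigenvalue of largest real part is real. Yet $W$ is irreducible and is neither symmetrizable nor even-loop. Hence some net with these weights has an attracting cycle.

## Cascades that converge

Write an initial segment of the cascade as $\dot x=F(x)$ and the next basic subnet as $\dot y=G(x,y)$. For an equilibrium $p$ of $F$, the *frozen subnet* $\dot y=G(p,y)$ again has the form (1). If its block is symmetrizable, it has the strict Liapunov function of [1]:

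$$V=-\sum_i\delta_i\int_0^{y_i}b_id_i'-\tfrac12\sum_{i,j}\delta_iw_{ij}d_i(y_i)d_j(y_j),\qquad \dot V=-\sum_i\delta_id_i'\,\dot y_i^2/a_i .$$

If its block is even-loop, sign changes make it *cooperative*: the off-diagonal entries of its Jacobian are nonnegative.

Given a cycle of the whole net, consider the first basic subnet on which it is not constant. There it projects to a cycle of a frozen subnet, so that block is not symmetrizable. If the cycle is attracting, so is the projection. Cooperative systems have no attracting cycles [2], so the block is then not even-loop either. Thus (a) implies (c) in both theorems.

Now let the net be regular. A flow in Euclidean space whose trajectories all approach a bounded set has an equilibrium [10]. Hence every equilibrium of an initial segment extends to an equilibrium of the net. Since the Jacobian is block triangular, all frozen subnets are regular. In particular each has finitely many equilibria.

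**Theorem 3** *In a regular net, suppose $x(t)\to p$. If the next block is symmetrizable, every solution of $\dot y=G(x(t),y)$ converges. If it is even-loop, the solution converges for almost every $y(0)$.*

**Proof** Let $\Phi$ be the flow of the frozen subnet and $K$ the limit set of $y(t)$. By [11], $K$ is compact, connected, invariant and chain recurrent for $\Phi$. In particular, if $K$ meets the basin of a sink, then $K$ is that sink. In the symmetrizable case there is a strict Liapunov function and there are finitely many equilibria, so $K$ is a single equilibrium, as in [4].

The even-loop case is close to Benaïm's work [7]. Assume the block is nonnegative, and let $\mathbf 1=(1,\dots,1)$. Along a bounded solution the variational equation has nonnegative propagators. By irreducibility, the entries of its time-one propagators lie between two positive constants.

We claim that if $\Phi_t\zeta$ does not tend to a sink, then $v(t)=D\Phi_t(\zeta)\mathbf 1$ is unbounded. Suppose it is bounded. The velocity $g(t)$ of $\Phi_t\zeta$ also solves the variational equation. The ratios $g_i/v_i$ therefore evolve by stochastic matrices. For $t\ge1$ the components of $v$ are comparable, so the time-one stochastic matrices have entries bounded below. Hence the ratios tend exponentially to a common limit.

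If this limit is nonzero, the trajectory is eventually monotone. If it is zero, $g$ decays exponentially. In both cases the trajectory converges to an equilibrium, which is not a sink. The Perron eigenvalue $\lambda$ there is nonzero, hence positive. If $\ell$ is its positive left eigenvector, then eventually $\ell\dot v\ge\frac12\lambda\,\ell v$. This contradiction proves the claim.

Suppose $y(t)$ does not converge, and let $\Psi$ be the variational propagator along it. By the claim, for each $\zeta\in K$ there is $T\ge1$ with $D\Phi_T(\zeta)\mathbf 1\ge3\cdot\mathbf 1$. By compactness and continuous dependence there is $T_0$ such that, for every large $t$, some $T\in[1,T_0]$ satisfies $\Psi(t+T,t)\mathbf 1\ge2\cdot\mathbf 1$. Consequently $\Psi(t,0)\mathbf 1\to\infty$.

Let $y^s$ be the solution starting at $y_0+s\mathbf 1$, with propagator $\Psi^s$. The integral

$$\int_{s_1}^{s_2}\Psi^s(t,0)\mathbf 1\,ds=y^{s_2}(t)-y^{s_1}(t)$$

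is bounded in $t$ and has a nonnegative integrand. By Fatou's lemma, $y^s$ converges for almost every $s$. Fubini's theorem completes the proof. QED

Induction along the cascade, with Fubini's theorem, shows that (a) implies (b) in both theorems.

## Minors

We construct cycles in *linearly coupled nets*

$$\dot x_i=f_i(x_i)+r_i\sum_jw_{ij}x_j,\qquad f_i\in C^\infty,\quad r_i>0.\tag{3}$$

We say $W$ *carries a cycle* if some net (3) has a hyperbolic cycle. It *carries a stable cycle* if this cycle can be taken attracting.

**Lemma 4** *If $W$ carries a cycle, some regular additive net with weights $W$ has a hyperbolic cycle. If $W$ carries a stable cycle, the new cycle can be taken attracting.*

**Proof** Translating the coordinates in (3) changes only the $f_i$. So assume the cycle lies in the interior of $U_1\times\dots\times U_n$, where $U_1<\dots<U_n$ are disjoint compact intervals. For large $w$ put

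$$k_i=wr_i,\qquad \chi_i(u)=\big(wu-f_i(u)/r_i+I_i\big)/k_i .$$

Then $\chi_i'>0$ on $U_i$. Choose the $I_i$ so that $\chi_1(U_1)<\dots<\chi_n(U_n)$. There is a bounded smooth $\sigma$, with $\sigma'>0$, that inverts each $\chi_i|U_i$. In the coordinates $u_i=\sigma(x_i)\in U_i$, the net (2) reads

$$\big(1-f_i'(u_i)/k_i\big)\dot u_i=f_i(u_i)+r_i\sum_jw_{ij}u_j .$$

For large $w$ this is $C^1$ close to (3), so the cycle persists. A small change of the inputs makes the net regular. QED

To *eliminate* unit $k$ with *gain* $g\ge0$ is to delete it and replace each remaining off-diagonal entry $w_{ij}$ by $w_{ij}+gw_{ik}w_{kj}$. A *minor* of $W$ is a matrix obtained by eliminations, sign changes and renumbering. Gain zero shows that principal submatrices are minors. The next lemma is of a kind familiar for reaction networks [12].

**Lemma 5** *If a minor of $W$ carries a cycle, or a stable cycle, then so does $W$.*

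**Proof** It suffices to treat one elimination. Hyperbolic cycles persist under small changes of the weights, so we may assume $g>0$. To the net for the minor, adjoin the unit

$$\eta\dot x_k=-x_k+g\sum_jw_{kj}x_j .$$

Restore the weights $W$, and subtract $r_igw_{ik}w_{ki}x_i$ from each $f_i$ with $i\ne k$. This is a net (3). Its reduced system at $\eta=0$ is the given net. By Fenichel's theorem [13] the cycle persists for small $\eta>0$, with multipliers near the old ones and one more near 0. QED

Three kinds of matrix will be needed.

- A *negative pair* is a $2\times2$ matrix with $w_{12}w_{21}<0$.
- A *rotor* is a nonnegative $3\times3$ matrix whose loop weights $p=w_{12}w_{23}w_{31}$ and $q=w_{21}w_{32}w_{13}$ are unequal.
- A *controlled rotor* is a $4\times4$ matrix $\begin{bmatrix}A&\beta\\c&0\end{bmatrix}$, where $A$ is a rotor, the column $\beta$ has a positive and a negative entry, the row $c$ is nonzero, and all $\beta_ic_i\ge0$.

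If no minor of a matrix is a negative pair, then every minor satisfies $w_{ij}w_{ji}\ge0$ for all $i,j$.

**Lemma 6** *Suppose a $3\times3$ matrix has $p\ne q$, and no minor of it is a negative pair. Then sign changes make it a rotor.*

**Proof** Renumber so that $|p|>|q|$. Change signs so that $w_{12},w_{23},w_{31}$ have the sign of $p$. Every nonzero entry then has this sign, so it remains to exclude $p<0$.

Eliminating unit 3 gives the entries $w_{12}+gw_{13}w_{32}$ and $w_{21}+gw_{23}w_{31}$. If $p<0$, the second vanishes at some $g_0\ge0$ and is positive for $g>g_0$. At $g_0$ the first equals $(p-q)/(w_{23}w_{31})<0$. A slightly larger gain gives a negative pair. QED

**Theorem 7** *Let $W$ be irreducible and not symmetrizable. Then some minor is a negative pair or a rotor. If $W$ also has a negative loop, some minor is a negative pair or a controlled rotor.*

**Proof** Assume that no minor is a negative pair. Let $\Lambda$ be diagonal with large positive entries, and put

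$$R=(\Lambda-W)^{-1}=\Lambda^{-1}+\Lambda^{-1}W\Lambda^{-1}+\cdots .$$

Then $R_{ij}$ has the sign of $w_{ij}$ whenever $w_{ij}\ne0$. A shortest path of nonzero weights from $j$ to $i$ contributes to $R_{ij}$ a monomial in the $\Lambda_{kk}^{-1}$ that no other path contributes. We may therefore choose $\Lambda$ so that $R$ has no zero entry.

For a set $S$ of units, the inverse of the principal submatrix $R_S$ is a Schur complement of $\Lambda-W$. Gaussian elimination preserves strict diagonal dominance and has positive pivots. Hence

$$R_S^{-1}=\Lambda^S-W^S,$$

where $W^S$ is a minor of $W$ and $\Lambda^S$ is a dominant positive diagonal. This has the following consequences, in which only off-diagonal entries of $R_S$ count as weights:

- $W^S$ is irreducible, because $R_S$ has no zero entry.
- $W^S$ is symmetrizable if and only if $R_S$ is.
- If $W^S$ is even-loop then so is $R_S$, by the Neumann series.
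- $R_{ij}R_{ji}>0$ for $i\neq j$, by the case $|S|=2$.

Call a triple $\{i,j,k\}$ *odd* if $R_{ij}R_{jk}R_{ki}<0$, and *skew* if $R_{ij}R_{jk}R_{ki}\ne R_{ji}R_{kj}R_{ik}$. A skew triple $S$ exists, since otherwise the numbers $\delta_j=R_{1j}/R_{j1}$ would symmetrize $R$, and hence $W$. By Kolmogorov's criterion and Lemma 6, sign changes make $W^S$ a rotor. This proves the first assertion.

Now let $W$ have a negative loop. An odd triple exists, since otherwise the signs of the $R_{1j}$ would give sign changes making $R$ positive and $W$ nonnegative.

Among the four triples in a set of four units, the number of odd ones is never exactly one, because their four signs have product 1. The same holds for skew triples, because the four ratios of loop weight to reverse weight, suitably oriented, have product 1.

Choose an odd triple and a skew triple with as many common units as possible. By the preceding remark they have at least one. Suppose they have exactly one, and label them $\{0,1,2\}$ and $\{0,3,4\}$ respectively. By maximality, a second odd triple in $\{0,1,2,3\}$ must be $\{1,2,3\}$. Likewise $\{1,3,4\}$ is skew. These have two common units, a contradiction.

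The union $S$ of the chosen triples thus has at most four units. The minor $V=W^S$ is irreducible and is neither symmetrizable nor even-loop. By Lemma 6, $|S|=4$.

We claim that some loop of length three in $V$ differs in weight from its reverse. If not, some loop $1\to2\to3\to4\to1$ of nonzero weight differs from its reverse. Suppose opposite units are connected, say from 1 to 3. Then $1\to3\to4\to1$ has nonzero weight. So does its reverse, and hence 3 is connected to 1. Multiply the reversal identities for $1\to3\to4\to1$ and $1\to2\to3\to1$, and cancel $V_{13}V_{31}$. This gives the reversal identity for the loop of length four, a contradiction.

So opposite units are not connected. Since $V$ has a negative loop and all $V_{ij}V_{ji}\ge0$, our loop of length four is negative. Eliminating one unit with gain 1 gives a $3\times3$ minor with unequal loop weights, one of them negative. This contradicts Lemma 6 and proves the claim.

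By Lemma 6 we may now write $V=\begin{bmatrix}A&\beta\\c&0\end{bmatrix}$ with $A$ a rotor. We have $\beta,c\ne0$ and $\beta_ic_i\ge0$. Suppose $\beta$ does not take both signs. After a sign change, $\beta\ge0$. Since $V$ has a negative loop, some $c_j<0$, and then $\beta_j=0$. Choose $i$ with $\beta_i>0$, and let $k$ be the third index.

For large $g$, the minor $A'$ with off-diagonal part that of $A+g\beta c$ has $A'_{ij}<0$. Its row $j$ is that of $A$. Hence $A_{ji}=0$, and because $A$ is a rotor, $A_{jk}>0$ and $A_{ki}>0$. If $\beta_k>0$, then $j,k$ form a negative pair in $A'$ for large $g$. If $\beta_k=0$, the loop $i\to k\to j\to i$ of $A'$ is negative and its reverse has weight zero, contrary to Lemma 6. Therefore $\beta$ takes both signs. QED

## Turning points

Call a cycle $\gamma$ of (3) *unimodal* if each coordinate takes its maximum once per period and its minimum once, with nonzero second derivative at both times. These $2n$ pairs $(i,t_*)$ are its *turning points*.

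Assign a *factor* $\rho\ge0$ to each turning point. Modify the variational equation along $\gamma$ by the jump $y_i\mapsto\rho y_i$ at time $t_*$. Since $\dot\gamma_i(t_*)=0$, the function $\dot\gamma$ is still a periodic solution. So the modified period map has an eigenvalue 1. Its other $n-1$ eigenvalues are the *modified multipliers*. The next result realizes such jumps by changing the units alone.

**Theorem 8** *If for some factors no modified multiplier has modulus 1, then $W$ carries a cycle. If all have modulus less than 1, then $W$ carries a stable cycle.*

**Proof** By continuity we may take all factors positive. Given $\rho>0$, we first find a smooth compactly supported function $H$ such that

$$dY/ds=H(Y-s^2/2)\tag{4}$$

has a transition map, from $s=-\infty$ to $s=+\infty$, that fixes 0 and has derivative $\rho$ there.

Let $m(u)$ be smooth, even, compactly supported and constant near 0, with $|m'|<1$. Put

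$$s=u+m(u),\qquad z=-\frac{u^2}2-\int_{|u|}^\infty v\,m'(v)^2\,dv .$$

Then $u\mapsto s$ is a diffeomorphism of $\mathbf R$, and $dz/du=-u(1-m'^2)$. So $z$ is even and strictly decreasing in $|u|$. Define $H(z(u))=m(u)+um'(u)$. This function is smooth, vanishes near $-\infty$, and is constant near $z(0)$. Extend it to $\mathbf R$ with compact support.

We have $dz/ds=-u(1-m')=H(z)-s$. Thus $Y=z+s^2/2$ solves (4), and it vanishes for large $|s|$. The logarithm of the derivative of the transition map at 0 is

$$\int H'(z)\,ds=-\int_{-\infty}^\infty\frac{2m'/u+m''}{1-m'}\,du=-4\int_0^\infty\frac{m'}{u(1-m'^2)}\,du .$$

For $u>0$ take $m'=\alpha\chi$, where $0\le\chi\le1$ is supported in $(1,2)$ and equals 1 on a subinterval. As $\alpha$ runs through $(-1,1)$, the last expression takes every real value. This gives $H$.

For each turning point $(i,t_*)$ put $\kappa=-\ddot\gamma_i(t_*)$, take the $H$ belonging to its factor, and add to $f_i$ the term

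$$\eta\kappa\,H\!\left(\frac{x_i-\gamma_i(t_*)}{\kappa\eta^2}\right).$$

Write $x=\gamma(t)+\eta^2y$, keep $y$ in a large fixed ball, and let $\eta\to0$. By unimodality, the added term vanishes outside a window $|t-t_*|\le L\eta$, with $L$ independent of $\eta$. Outside the windows, the equation for $y$ tends to the variational equation. In a window put $s=(t-t_*)/\eta$. Then

$$dy_i/ds=\kappa H(y_i/\kappa-s^2/2)+O(\eta),$$

while $dy_j/ds=O(\eta)$ for coordinates that do not turn at $t_*$. All these estimates hold in $C^1$ with respect to $y$.

Choose the origin of time away from the turning times. By (4), the map advancing $y$ through one period converges in $C^1$ near 0 to a map $Q$. Here $Q(0)=0$, and $DQ(0)$ is the modified period map.

Returning to the hyperplane through $\gamma(0)$ normal to $\dot\gamma(0)$ takes a further time $O(\eta^2)$. In the coordinate $y$, this step converges in $C^1$ to projection along $\dot\gamma(0)$. The rescaled Poincaré maps therefore converge in $C^1$ to a map fixing 0, whose eigenvalues there are the modified multipliers. This hyperbolic fixed point persists for small $\eta$. QED

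**Lemma 9** *A negative pair carries a stable cycle. A rotor carries a cycle.*

**Proof** For a negative pair take $f_i=0$ and $r_i=1$. The net is a harmonic oscillator. One factor 0 makes the period map singular, so its only modified multiplier is 0. Theorem 8 applies.

Let $A$ be a rotor, numbered so that $p>q$. The characteristic polynomial of $\operatorname{diag}(r)A$ is $z^3-\alpha_1z-\alpha_0$, where

$$\alpha_1=\sum_{i<j}r_ir_jA_{ij}A_{ji},\qquad\alpha_0=r_1r_2r_3(p+q).$$

It has nonreal roots when $27\alpha_0^2>4\alpha_1^3$. If $q>0$, choose $r$ so that each term of $\alpha_1$ equals 1. Then $\alpha_0=(p+q)/\sqrt{pq}>2$, which suffices. If $q=0$, we may suppose $A_{13}A_{31}=0$. Then take $r_1=r_3=1$ and $r_2$ small.

Rescale $r$ and add a multiple of the identity to $\operatorname{diag}(r)A$. We obtain a net (3) of the form

$$\dot x=Jx,\tag{5}$$

where $J$ has eigenvalues $\pm i$ and a Perron eigenvalue $\lambda>0$. All entries of $e^{tJ}$ are positive for $t>0$. Let $\ell$ be a positive left eigenvector for $\lambda$.

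The nonzero solutions $\gamma$ in the plane $\ell x=0$ are unimodal cycles of period $2\pi$. Each unit turns once in every half period. Since $\ell\dot\gamma=0$ and $\dot\gamma\ne0$,

$$\text{when one coordinate of }\dot\gamma\text{ vanishes, the other two are nonzero and of opposite signs.}\tag{6}$$

Give one turning point the factor 0 and the others the factor 1. The period map, taken from just after that point, has image in a coordinate plane. On this plane it acts by a positive $2\times2$ matrix. By (6), the eigenvalue 1 has an eigenvector of mixed signs, so the Perron eigenvalue exceeds 1. The modified multipliers are this number and 0. Theorem 8 applies again. QED

## Stabilizing a rotor

A rotor is cooperative, so no choice of its own units makes a cycle attracting. We use the fourth unit of a controlled rotor to read the deviation from the cycle at one moment and correct it at another. Stabilizing a cycle by small corrections is the idea of Ott, Grebogi and Yorke [14]. Here the corrections must come from one autonomous unit whose weights are prescribed. That unit follows a canard-like solution (compare [15]).

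**Lemma 10** *Let $0<\theta<\pi$ and $\delta>0$. There is a smooth $f$ such that $\dot\xi=f(\xi)+\cos t$ has a $2\pi$-periodic solution with the following properties.*

(i) *It has one minimum per period, at $\tau\in(-\pi,0)$, and one maximum, at $\tau'\in(0,\pi)$. Both are nondegenerate.*

(ii) *Put $h(t)=\int_0^tf'(\xi(s))\,ds$. Let $\varphi$ be the probability density on $(\tau,\tau')$ proportional to $e^{-h}$, and $\psi$ the one on $(\tau',\tau+2\pi)$ proportional to $e^{h}$. Then $\varphi$ has mass at least $1-\delta$ within distance $\delta$ of $0$, and $\psi$ has mass at least $1-\delta$ within distance $\delta$ of $\theta$.*

**Proof** Property (i) holds for any smooth $f$ and any $2\pi$-periodic solution. Indeed, at a critical point $\ddot\xi=-\sin t$. If this vanishes, the third derivative is $-\cos t\ne0$ and there is no extremum. So maxima lie in $(0,\pi)$ and minima in $(-\pi,0)$, and there is just one of each.

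For (ii), let $\mu$ be large. For $s$ near 0, take the mean of $\cos t$ over $(s,\theta)$ with weight $e^{-\mu t}$, and its mean over $(\theta,s+2\pi)$ with weight $e^{\mu t}$. These means are respectively

$$\cos s-\mu^{-1}\sin s+O(\mu^{-2}),\qquad \cos s+\mu^{-1}\sin s+O(\mu^{-2}).$$

They therefore have a common value $C<1$ at some $s_0$, where $s_0\to0$ and $C\to1$ as $\mu\to\infty$. Define

$$\xi_0(t)=\begin{cases}\int_{s_0}^te^{\mu(t-u)}(\cos u-C)\,du,& s_0\le t\le\theta,\\[2pt] \int_\theta^te^{-\mu(t-u)}(\cos u-C)\,du,&\theta\le t\le s_0+2\pi.\end{cases}$$

This function vanishes at $s_0$, $\theta$ and $s_0+2\pi$. So $\cos t-C$ has one of its two zeros inside each of the two intervals. Also $\cos\theta-C<0$. It follows that $\xi_0>0$ inside the first interval and $\xi_0<0$ inside the second. Thus $\xi_0$ extends to a periodic solution of

$$\dot\xi=\mu|\xi|-C+\cos t .$$

Now take $f(\xi)=\mu\sqrt{\xi^2+\eta^2}-C+I$. By comparison and the intermediate value theorem, some $I\in[-\mu\eta,0]$ makes the solution with $\xi(s_0)=0$ periodic. As $\eta\to0$, this solution tends uniformly to $\xi_0$, and $f'(\xi)\to\mu\operatorname{sign}\xi_0$ boundedly almost everywhere.

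For small $\eta$ we therefore have $\tau<s_0<\tau'<\theta<\tau+2\pi$. Up to factors tending uniformly to 1, the densities $\varphi$ and $\psi$ are proportional to $e^{-\mu|t-s_0|}$ and $e^{-\mu|t-\theta|}$. Take $\mu$ large and then $\eta$ small. QED

**Theorem 11** *A controlled rotor carries a stable cycle.*

**Proof** Take $r$, $J$ and $\ell$ as in (5), and put $b=\operatorname{diag}(r)\beta$. This vector has entries of both signs. Since $c\ne0$ and $b_ic_i\ge0$, the row $c$ is not a multiple of $\ell$. So we can choose a cycle $\gamma$ of (5) with $c\gamma(t)=\cos t$. In particular $c\dot\gamma(0)=0$.

*An ideal correction.* Let $t_1<t_2$ be the last two turning times of $\gamma$ strictly before 0. They lie in $(-\pi,0)$ and belong to distinct units $j$ and $m$. A unit $a$ will be chosen below; let $t_3$ be its turning time in $(0,\pi]$. Assign the factor 0 at $t_1$, positive factors $\rho_2,\rho_3$ at $t_2,t_3$, and the factor 1 elsewhere. Let $P(t,s)$ be the propagator of $\dot y=Jy$, including the periodically repeated jumps in $(s,t]$.

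For $0<\theta<t_3$, $k>0$ and $-\pi<\tau<0$, put

$$N_\tau=\big[P(\tau+2\pi,0)+kP(\tau+2\pi,\theta)\,bc\big]\,P(0,\tau).$$

This is the period map when $y$ also receives the increment $kb\,cy(0)$ at time $\theta$. Interchanging its two factors gives $P(2\pi,0)+kP(2\pi,\theta)bc$. So the characteristic polynomial of $N_\tau$ does not depend on $\tau$. We choose the parameters to make its eigenvalues $1,0,0$.

The map $N_{t_1}$ has image in the plane $y_j=0$, and it fixes $\dot\gamma(t_1)$. By (6), this plane is spanned by $\dot\gamma(t_1)$ and the coordinate vector $e_m$. Since $\ell\dot\gamma=0$, the eigenvalues are $0$, $1$ and $\ell N_{t_1}e_m/\ell_m$. Moreover

$$\ell N_{t_1}e_m=\ell P(t_1+2\pi,t_1)e_m+kEM,\tag{7}$$

where

$$M=cP(0,t_1)e_m,\qquad E=\ell P(t_1+2\pi,\theta)\,b .$$

The first term on the right of (7) is positive. It therefore suffices to arrange $EM<0$.

The vector $u=e^{(t_2-t_1)J}e_m$ is positive, and

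$$M=ce^{-t_2J}\big(u+(\rho_2-1)u_me_m\big).$$

By (6), the vectors $u,e_m,\dot\gamma(t_2)$ form a basis. The nonzero row $ce^{-t_2J}$ annihilates the last of them, so it cannot annihilate both of the others. Hence $M\ne0$ for some $\rho_2>0$. Fix this $\rho_2$. Note that $M$ does not depend on $a$, $\theta$ or $\rho_3$.

Choose $a$ with $b_aM<0$. Take $\theta$ so near $t_3$ that the $a$-th entry of $b^*=e^{(t_3-\theta)J}b$ has the sign of $b_a$. The row $\ell^*=\ell P(t_1+2\pi,t_3)$ is positive, and

$$E=\ell^*b^*+(\rho_3-1)\ell^*_ab^*_a .$$

For large $\rho_3$ this gives $EM<0$. Fix such a $\rho_3$, and fix $k>0$ making (7) zero.

*The fourth unit.* Take $f$ and $\xi$ from Lemma 10, for this $\theta$ and a small $\delta$. Consider

$$\dot x=Jx+\nu x+\varepsilon\,\xi\,b,\qquad\dot\xi=f(\xi)+I+cx .\tag{8}$$

For $\varepsilon>0$, the substitution $x_4=\varepsilon\xi$ makes this a net (3) with the given weights and with $r_4=\varepsilon$. For $\varepsilon=\nu=I=0$ it has the unimodal cycle $(\gamma,\xi)$.

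This cycle continues to small $\varepsilon$ if $\nu$ and $I$ are adjusted. To see this, keep $\xi(0)$ fixed and put $x(0)=\gamma(0)+\alpha v$, where $v$ is a Perron eigenvector of $J$. We solve the equations $x(T)=x(0)$ and $\xi(T)=\xi(0)$ for $(\nu,T,\alpha,I)$. At the unperturbed cycle, the derivatives of $x(T)-x(0)$ in these four variables are

$$2\pi\gamma(0),\qquad\dot\gamma(0),\qquad(e^{2\pi\lambda}-1)v,\qquad0 .$$

The first three form a basis. The derivative of $\xi(T)$ in $I$ is positive. So the implicit function theorem applies. The resulting cycles converge in $C^2$ as $\varepsilon\to0$. They are therefore unimodal, and their turning times converge.

*The multipliers.* Give the first three units the factors chosen above. Give the fourth the factor 0 at its minimum and the factor $K/\varepsilon$ at its maximum, with $K>0$ to be specified.

Let $y$ be the variation of $x$. Let $\omega$ be the variation of $\xi$ on the arc from the minimum to the maximum, and $\varepsilon$ times that variation on the other arc. The jumps of $\omega$ then have factors 0 and $K$. As $\varepsilon\to0$, the coefficients of the variational equation stay bounded, and the equation tends to

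$$\begin{aligned}\dot y&=Jy,&\dot\omega&=f'(\xi)\omega+cy&&\text{on }(\tau,\tau'),\\ \dot y&=Jy+\omega b,&\dot\omega&=f'(\xi)\omega&&\text{on }(\tau',\tau+2\pi).\end{aligned}$$

Jumps in different coordinates commute. So the characteristic polynomial of the modified period map converges to that of this limit system, even if some turning times coincide.

Take the period map of the limit system from just after $\tau$. Its image lies in the subspace $\omega=0$. Choose $K$ so that

$$K\int_\tau^{\tau'}e^{-h}\int_{\tau'}^{\tau+2\pi}e^{h}=k .$$

Then the map acts on that subspace by

$$P(\tau+2\pi,\tau)+k\Big(\int\psi(t)P(\tau+2\pi,t)\,b\,dt\Big)\Big(\int\varphi(s)\,cP(s,\tau)\,ds\Big).\tag{9}$$

The propagators $P$ are bounded independently of $\delta$, and no jump occurs near 0 or $\theta$. By Lemma 10, the difference between (9) and $N_\tau$ tends to zero with $\delta$. Hence the characteristic polynomial of (9) tends to $z^2(z-1)$.

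Choose $\delta$ small and then $\varepsilon$ small. All three modified multipliers of the cycle of (8) are then near 0. Theorem 8 gives a stable cycle. QED

**Proof of Theorems 1 and 2** We have shown that (a) implies (b) and (c) in both theorems.

Suppose (a) of Theorem 1 fails. Apply Theorem 7 to a basic block that is not symmetrizable: $W$ has a minor that is a negative pair or a rotor. By Lemmas 9, 5 and 4, some regular additive net with weights $W$ has a hyperbolic cycle. So (b) and (c) fail.

Suppose (a) of Theorem 2 fails. By Theorem 7, $W$ has a minor that is a negative pair or a controlled rotor. This minor carries a stable cycle, by Lemma 9 or Theorem 11. By Lemmas 5 and 4, some regular additive net with weights $W$ has a hyperbolic attracting cycle. Its basin is a nonempty open set of states whose trajectories do not converge. So (b) and (c) fail. QED

The function $\sigma$ and the self-weight $w$ in these oscillating nets are constructed from $W$. We have not decided whether Theorem 2 remains true when $\sigma$ is prescribed in advance, for example as $\tanh$.
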